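# Optimal Sparse Encoding: A Hebbian Associative Memory Attains the Shannon Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We determine the exponent of the capacity of the correlation associative memory with activity control when the encoding is designed instead of being drawn at random. Let k of the n neurons be active, where k → ∞ and k ≤ n^{1−e} for a fixed e > 0, and let a fraction p < 1 of the activity be displaced at random. We construct a code with* $\binom nk^{1-p-o(1)}$ *patterns, each of which the plain Hebbian network recalls exactly in two steps with probability tending to one. No decoder of any kind attains a larger exponent. The same exponent is attained in one step whenever k → ∞ and k/n → 0, if a vanishing fraction of errors is permitted. When k → ∞, k log k = o(log n) and p < 1/2, the network can recall* $\binom nk^{1-2p-o(1)}$ *patterns in one step from every cue of noise ratio at most p, and this exponent is also optimal.*

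**Keywords**—Associative memory, Sparse encoding, Hebb rule, Activity control, Shannon limit, Singleton bound.

## 1. INTRODUCTION

A correlation memory of $n$ neurons recalls exactly only about $n/\log n$ unbiased random patterns (Hopfield, 1982; McEliece, Posner, Rodemich, & Venkatesh, 1987). Sparse random patterns can be stored in much larger numbers (Willshaw, Buneman, & Longuet-Higgins, 1969; Palm, 1980; Gardner, 1988). Amari (1989) studied the Hebbian network in which a control mechanism keeps exactly $k$ neurons active. He obtained a capacity of up to order $n^2/(\log n)^2$ and related it to the noise that can be corrected. Rigorous estimates were given by Gripon, Heusel, Löwe, and Vermet (2016), and extensions to synapses of higher order by Löwe and Vermet (2026).

Amari's thesis was that the encoding governs the performance of such a memory. His analysis varies one feature of the encoding, its sparseness, and otherwise leaves the patterns random. We ask what the same network can do under the best encoding.

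Other networks are known to hold very many structured patterns. Hillar and Tran (2018) obtained $2^{\Theta(\sqrt n)}$ attractors that withstand random flips of any probability below $1/2$, which meets Shannon's bound at rate zero. Chaudhuri and Fiete (2017) asked whether a network that decodes its own states can match the bounds of coding theory. Using constraint neurons on an expander graph, they obtained a positive rate and corrected a small positive fraction of errors. Exponential capacity is also known for nonbinary patterns with special decoding algorithms (Karbasi, Salavati, & Shokrollahi, 2013; Mazumdar & Rawat, 2016). These works do not attain the optimal trade-off between a positive rate and the noise level.

The present paper attains this trade-off in the sparse limit, with Amari's learning rule, dynamics and noise. Write the number of patterns as $\binom nk^{R}$, and let $p$ be the noise ratio. For $k\to\infty$, the best asymptotic exponent is

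$$R=\begin{cases}1-p,&\text{random noise, exact recall in two steps, } k\le n^{1-e},\\ 1-2p,&\text{arbitrary noise, exact recall in one step, } k\log k=o(\log n).\end{cases}$$

Here $e>0$ is fixed, and $p<1/2$ in the second line. These are the bounds of Shannon (1948) and Singleton (1964) for the respective noise models. They hold for all decoders, so hidden neurons, higher-order synapses and longer computation cannot improve them. The first line covers all the sparse activity levels that Amari analyzed.

The main difficulty is that Hebbian synapses see only pair correlations. The symbols of a Reed–Solomon code of dimension at least two, for example, are pairwise independent, and its constraints leave no trace in the weights. We make linear constraints visible to pairs by prescribing inner products. This geometric idea is due to Gowers and Janzer (2020), who used it to construct graphs with many cliques, and it descends from Behrend (1946). We combine many small such constraints in the manner of the expander codes of Alon, Edmonds, and Luby (1995) and Roth and Skachek (2006). The further work is to control all pair correlations of the resulting code exactly, and to make recall succeed under a single global activity control.

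The patterns are codewords, which may be assigned to items as their representations. They are not independent data, so their number should not be multiplied by their length to give an information capacity. All results are asymptotic, and the constants in the construction are large.

## 2. ASSOCIATIVE MEMORY

A state is a vector $x\in\{0,1\}^n$ with exactly $k$ ones. We identify it with its set of active neurons. A code is a set of $m$ states $s^1,\dots,s^m$, called patterns. Its Hebbian network has the weights

$$w_{ij}=\frac1n\sum_{\mu=1}^m s_i^\mu s_j^\mu\quad(i\ne j),\qquad w_{ii}=0. \tag{2.1}$$

In state $x$, neuron $i$ receives the stimulus

$$I_i(x)=\sum_j w_{ij}x_j. \tag{2.2}$$

The next state $Tx$ consists of the $k$ neurons with the largest stimuli. Every assertion about $T$ is required to hold for all ways of breaking ties. A pattern is an equilibrium if $Ts=s$.

A state $x$ is at distance $d$ from $s$ if $|x\setminus s|=d$. The noise ratio is then $d/k$. A *random cue at distance $d$* is chosen uniformly among these states.

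Throughout, $n\to\infty$, and we put

$$a=k/n,\qquad L=\log(1/a).$$

We assume $k\to\infty$ and $a\to0$, so that $\log\binom nk\sim kL$. Logarithms are natural unless a base is shown.

## 3. STRUCTURED SPARSE ENCODING WITH FIXED ACTIVITY

The code is assembled from identical modules. A module is based on a graph whose vertex set $V$ is a product of prime fields. Two vertices are adjacent when they differ in every coordinate. Let $N=|V|$, let $\Delta$ be the degree, and let $h$ be the size of the smallest field. The graph is a tensor product of complete graphs. Hence the operator that averages over neighbors has norm at most $1/(h-1)$ on functions of mean zero.

The following lemma is proved in Appendices A–C.

**Lemma 1.** Fix $r,\eta$ with $0<4\eta<r<1-3\eta$. Let $V$ and a number $Q$ vary so that

$$h\to\infty,\qquad \Delta\log N=o(\log Q). \tag{3.1}$$

Eventually there exist disjoint *blocks* of neurons $A_v$ $(v\in V)$ of a common size $q\le Q$, a set $\mathcal M\subset\prod_v A_v$, a symmetric relation of *compatibility* between neurons of adjacent blocks, and a number $\Lambda\le q/2$ with $\Lambda\to\infty$, having the following properties.

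(i) $\log|\mathcal M|\ge(r-4\eta)N\log Q$.

(ii) For uniform $X\in\mathcal M$, each $X_v$ is uniform on $A_v$. For $u\ne v$, $z\in A_u$ and $z'\in A_v$,

$$q^2\,\mathrm{Prob}\{X_u=z,\ X_v=z'\}=\begin{cases}1,&u,v\text{ not adjacent},\\ \Lambda,&u,v\text{ adjacent and }z,z'\text{ compatible},\\0,&\text{otherwise}.\end{cases}$$

(iii) For $X\in\mathcal M$ and $z\in A_v$, let $\Gamma(z)$ be the set of neighbors $u$ of $v$ such that $X_u$ is compatible with $z$. Then $|\Gamma(X_v)|=\Delta$, and

$$|\Gamma(z)|\le(r+2\eta)\Delta\qquad(z\ne X_v). \tag{3.2}$$

The module can alternatively be constructed so that, for each $X$, (3.2) has a single exception. This *spare neuron* $X^*\in A_0\setminus\{X_0\}$ satisfies

$$(1-\eta)\Delta-O(1)\le|\Gamma(X^*)|\le(1-\eta)\Delta. \tag{3.3}$$

Spare neurons are useful because activity control must excite $k$ neurons even when some correct ones are too weakly stimulated. The spares fill the vacant places without disturbing the next step.

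We always apply the lemma with

$$Q=a^{-(1-\eta)},\qquad K=\lfloor k/N\rfloor,$$

and with $N\le k$ chosen so that $KN\sim k$. Set aside $k-KN$ *constant neurons*. A *bank* consists of $K$ disjoint copies of the module, and so has $KNq\le na^\eta$ neurons. Form as many disjoint banks as possible from the remaining neurons, say $G$. Only $o(n)$ neurons are left unused.

A pattern consists of the constant neurons together with one member of $\mathcal M$ in each module of one bank. The code is the set of all these patterns. Its size is $m=G|\mathcal M|^K$, and for large $n$,

$$\log m\ge(r-5\eta)kL. \tag{3.4}$$

By (ii), the off-diagonal weights (2.1), measured in units of $m/(nGq^2)$, are exactly as follows.

| Pair of neurons | Weight |
|---|---|
| adjacent blocks of one module, compatible | $\Lambda$ |
| adjacent blocks of one module, incompatible | $0$ |
| same block | $0$ |
| any other pair in one bank | $1$ |
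| different banks, or one neuron unused | $0$ |
| a constant neuron and a block neuron | $q$ |
| two constant neurons | $Gq^2$ |

## 4. MEMORY CAPACITY UNDER RANDOM NOISE

The main result is the following.

**Theorem 1.** Fix $0<p<1$ and $e>0$, and let $k\to\infty$ with $k\le n^{1-e}$. There are codes with

$$m\ge\binom nk^{1-p-o(1)} \tag{4.1}$$

patterns, all of which are equilibria of the Hebbian network (2.1), such that

$$\mathrm{Prob}\{T^2x=s\}\to1. \tag{4.2}$$

Here $x$ is a random cue at distance $d$ from $s$. The convergence is uniform over all patterns $s$ and all $d\le pk$.

If a small error is permitted, one step suffices, and the activity may tend to zero arbitrarily slowly.

**Theorem 2.** Fix $0<p<1$, and let $k\to\infty$ and $k/n\to0$. There are codes satisfying (4.1) whose patterns are equilibria of (2.1) and for which

$$E\,|Tx\setminus s|=o(k)$$

for a random cue $x$ at distance $d$ from $s$, uniformly over all patterns $s$ and all $d\le pk$.

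Shannon's counting argument shows that neither exponent can be improved.

**Proposition 1.** Fix $0<p<1$ and $\delta>0$. Let $k\to\infty$, $k/n\to0$ and $m\ge\binom nk^{1-p+\delta}$. Choose a pattern $s$ uniformly, and a random cue $x$ at distance $\lfloor pk\rfloor$. For any decoder mapping states to states, the probability that its output is within a prescribed distance $o(k)$ of $s$ tends to zero.

It is unnecessary to present the whole code during learning.

**Corollary 1.** For the codes constructed in Theorems 1 and 2, form (2.1) from any number $m'\ge n^7$ of patterns drawn independently and uniformly from the code. With probability tending to one, the resulting network has the stated properties for every pattern of the code, including those never presented.

## 5. ONE-STEP RECALL REGION

We say that a network has *one-step radius at least $p$* for a code if $Tx=s$ for every pattern $s$ and every state $x$ within distance $pk$ of $s$. This requirement includes the worst cues.

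**Theorem 3.** Fix $0<p<1/2$, and let $k\to\infty$ with $k\log k=o(\log n)$. There are codes with

$$m\ge\binom nk^{1-2p-o(1)} \tag{5.1}$$

whose Hebbian networks have one-step radius at least $p$. Any code for which some decoder corrects all these cues has $m\le\binom nk^{1-2p+o(1)}$.

The theorem includes the activity $k\asymp\sqrt{\log n}$. Some restriction on $k$ is necessary.

**Proposition 2.** Let $a\le1/2$, and let $pk$ be an integer between $1$ and $k$. If an activity-controlled network with arbitrary real weights has one-step radius at least $p$ for a code of size $m$, then

$$m\le2a^{-l},\qquad l=\left\lceil\frac2{p^2}\log\frac2{ap^2}\right\rceil. \tag{5.2}$$

Thus, at a fixed radius, the exponent tends to zero when $k/\log n\to\infty$. The range of $k$ in Theorem 3 is therefore optimal up to a factor of order $\log\log n$. We do not determine the worst-case capacity for larger $k$ when many steps are allowed.

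## 6. PROOFS

We use the inequality of Hoeffding (1963). Let $Y$ be a sum of $l$ independent variables in $[0,1]$, or of $l$ draws without replacement from a population in $[0,1]$. Then each of the events $Y\ge EY+y$ and $Y\le EY-y$ has probability at most $\exp(-2y^2/l)$.

For the constructions it suffices to treat each small fixed $\eta$. The stated exponents then follow from (3.4) by letting $\eta$ decrease sufficiently slowly with $n$. All estimates below are uniform in $s$ and $d$.

### 6.1. Evaluation of the stimuli

Fix a pattern $s$ and a state $x$. Call the bank used by $s$ the *home bank*. Call the block neurons of $s$ *true*, and the neurons of $x\setminus s$ *false*.

For a neuron $z$ of the home bank, let $X$ be the member of $\mathcal M$ that $s$ uses in the module of $z$, and put

$$\nu(z)=\frac1\Delta\,\big|\{u\in\Gamma(z):X_u\in x\}\big|.$$

For the other nonconstant neurons put $\nu(z)=0$. Let $f(z)$ be the number of false neurons in the module of $z$, with $f(z)=0$ for unused neurons.

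**Lemma 2.** Suppose that the home bank contains at least three neurons of $x$, and at least as many as any other bank. Then $Tx$ consists of the constant neurons and $KN$ other neurons of highest score $\phi$, where

$$\phi(z)\le\nu(z)+f(z)/\Delta \tag{6.1}$$

for every nonconstant neuron, and

$$\phi(z)\ge\nu(z)-\frac{2+f(z)/\Delta}{\Lambda} \tag{6.2}$$

for every neuron of the home bank.

*Proof.* Use the units of Section 3. Let $x$ contain $n_0$ constant neurons, $n_1$ neurons of the home bank, and $n_2$ block neurons in all. A constant neuron receives at least $qn_2+q(n_0-1)$. Any other neuron receives at most $\Lambda n_2+qn_0$. Since $n_2\ge3$ and $\Lambda\le q/2$, the constant neurons lead by at least $q/2$.

For the remaining neurons define

$$\phi(z)=\frac{I_z(x)-qn_0-n_1}{\Lambda\Delta}.$$

By the table, the stimulus of a block neuron $z$ is $qn_0$, plus the number of active neurons in its bank, minus the number in its own and adjacent blocks, plus $\Lambda$ times the number of active compatible neurons.

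The last count lies between $\Delta\nu(z)$ and $\Delta\nu(z)+f(z)$. The subtracted count lies between $0$ and $\Delta+1+f(z)$. This gives (6.1) and (6.2). Unused neurons have negative scores. ∎

For $x=s$, the true neurons have score $1-o(1)$, and all other scores are at most $1-\eta$. Hence every pattern is an equilibrium.

Now let $x$ be a random cue at distance $d\le pk$, and put $\rho=1-p$. A given set of $M$ neurons contains $f$ or more false neurons with probability at most

$$\binom Mf\left(\frac k{n-k}\right)^f\le\frac{(2aM)^f}{f!}.$$

For a module this gives

$$\mathrm{Prob}\{\text{at least }f\text{ false neurons}\}\le(2Na^\eta)^f. \tag{6.3}$$

For a bank, with $f=\lceil\rho k/2\rceil$, it gives the bound $(12a^\eta/\rho)^f$. There are at most $2/a$ banks, and the home bank retains at least $\rho k-o(k)$ true neurons. Therefore the hypothesis of Lemma 2 holds with probability $1-o(1)$.

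### 6.2. Proof of Theorem 1

Fix $0<\eta<\rho/11$, and put

$$r=\rho-6\eta,\qquad\zeta=(\rho\eta)^2/40,\qquad N_0=\zeta^{-2}\log k.$$

By Bertrand's postulate, choose a prime $h$ between $(\log N_0)^{3/4}$ and twice this number. The product of $\lceil\frac32h\log h\rceil$ copies of $\mathbb F_h$ has $N_0^{o(1)}$ elements. Adjoin one more prime field, larger than $\mathbb F_h$, so that the product $V$ satisfies $N_0\le N\le2N_0$. Then

$$\Delta/N\sim h^{-3/2}\asymp(\log N)^{-9/8}.$$

Consequently

$$N/h^2=o(\Delta),\qquad\Delta\log N=o(\log k),\qquad\log N=o(\Delta). \tag{6.4}$$

Since $L\ge e\log k$, condition (3.1) holds. Also $KN\sim k$. We use the module with a spare neuron. By (3.4), the exponent of the code is at least $\rho-11\eta-o(1)$.

Put $\rho'=1-d/k\ge\rho$. The surviving set $x\cap s$ is a uniform subset of $s$ of density $\rho'$. We claim that the following events all have probability $1-o(1)$.

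(a) The hypothesis of Lemma 2 holds, and every module contains fewer than $f_0=\lceil2/(e\eta)\rceil$ false neurons.

(b) At least $(\rho'-\zeta)N$ true neurons survive in every module of the home bank.

(c) At most $K$ of the $KN+K$ true and spare neurons have $\nu<\rho-3\eta$.

(d) The number $Z_1$ of spare neurons with $\nu>\rho'-4\zeta$ is at most the number $Z_2$ of true neurons with $\nu\le\rho'-4\zeta$.

For (a), the sum of (6.3) over at most $n$ modules is at most $(2N)^{f_0}/n$, which tends to zero. The failure probability of (b) is at most $K\exp(-2\zeta^2N)\le1/k$.

For (c), every true or spare neuron has $E\nu\ge\rho-2\eta$, by (3.3). The expected number with $\nu<\rho-3\eta$ is therefore at most

$$K(N+1)\exp(-2\eta^2\Delta)=o(K).$$

Markov's inequality gives (c).

For (d), suppose first that $\rho'\ge1-\eta/2$. Every spare then has $\nu\le1-\eta\le\rho'-4\zeta$, so $Z_1=0$.

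Otherwise $\rho\le\rho'<1-\eta/2$. Put $\kappa=\rho^2\eta^2/4$. A spare has $E\nu\le\rho'-\rho\eta$, and $4\zeta\le\rho\eta/2$. Hence

$$EZ_1\le K\exp(-2\kappa\Delta). \tag{6.5}$$

To bound $Z_2$ from below, generate the survivors by giving the neurons of $s$ independent uniform marks in $[0,1]$ and keeping the $k-d$ smallest. With probability $1-o(1)$, all survivors have marks at most $\rho'+\zeta$. Consider the true neuron at vertex $0$ in each module. On this event, $Z_2$ is at least a binomial variable with $K$ trials and success probability

$$\pi=\mathrm{Prob}\{\mathrm{Bin}(\Delta,\rho'+\zeta)\le(\rho'-4\zeta)\Delta\}.$$

For an integer $y\Delta$ between $0$ and $\Delta$, we have

$$\mathrm{Prob}\{\mathrm{Bin}(\Delta,y')=y\Delta\}\ge\frac1{\Delta+1}\exp\left\{-\frac{\Delta(y-y')^2}{y'(1-y')}\right\}.$$

This is the lower bound for the probability of a type (Cover & Thomas, 2006, Theorem 11.1.4), with relative entropy bounded by the chi-square divergence. Take $y'=\rho'+\zeta$ and $y=\lfloor(\rho'-4\zeta)\Delta\rfloor/\Delta$. For large $n$ we have $|y-y'|\le6\zeta$ and $y'(1-y')\ge\rho\eta/4$. Since $144\zeta^2/(\rho\eta)\le\kappa/2$, it follows that $\pi\ge\exp(-\kappa\Delta)$ for large $n$.

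By (6.4), $K\exp(-\kappa\Delta)\to\infty$. Chebyshev's inequality therefore gives $Z_2\ge\frac12K\exp(-\kappa\Delta)$ with probability $1-o(1)$. Together with (6.5) and Markov's inequality, this proves (d).

*The first step.* Assume (a)–(d). By Lemma 2, true and spare neurons have $\phi=\nu+o(1)$. Every other nonconstant neuron has

$$\phi\le r+2\eta+o(1)=\rho-4\eta+o(1). \tag{6.6}$$

By (c), at least $KN$ true or spare neurons have scores at least $\rho-3\eta-o(1)$. Thus only constant, true and spare neurons fire.

By (d), at most $KN$ true or spare neurons have $\nu>\rho'-4\zeta$. In view of (6.6), at most $KN$ nonconstant neurons have $\phi>\rho'-3\zeta$, and all of these fire. In particular, every true neuron with $\nu\ge\rho'-2\zeta$ fires.

Within one module of the home bank, $\nu(X_v)$ is the average of the survival indicator over the neighbors of $v$. Let $\bar\nu$ be the surviving fraction in this module. The norm bound of Section 3 gives

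$$\sum_v(\nu(X_v)-\bar\nu)^2\le\frac N{(h-1)^2}.$$

By (b), $\bar\nu\ge\rho'-\zeta$. Hence the number of true neurons of the module that fail to fire is at most

$$\frac N{\zeta^2(h-1)^2}=o(\Delta).$$

*The second step.* In the state $Tx$, each module of the home bank lacks $o(\Delta)$ true neurons and contains at most one false neuron, namely its spare. All other banks are silent. Apply Lemma 2 to this state. Every true neuron has score $1-o(1)$. By (3.2) and (3.3), every other nonconstant neuron has score at most $1-\eta+o(1)$. Therefore $T^2x=s$. ∎

### 6.3. Proof of Theorem 2

Take $r=\rho-6\eta$ again. Let $V=\mathbb F_N$, where $N$ is prime, $N\to\infty$ and $N\le\min(\sqrt k,\sqrt L)$. Then (3.1) holds and $KN\sim k$. Use the module without a spare.

Call a neuron exceptional if its module contains at least $f_0=\lceil2/\eta\rceil$ false neurons, or if it is true and has $\nu<\rho-\eta$. By (6.3), the expected number of exceptional neurons is at most

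$$n(2Na^\eta)^{f_0}+k\exp(-2\eta^2\Delta)\le ka(2\sqrt L)^{f_0}+o(k)=o(k).$$

When Lemma 2 applies, every nonexceptional true neuron has a higher score than every nonexceptional neuron outside $s$. So either all nonexceptional true neurons fire, or all neurons of $Tx\setminus s$ are exceptional. In both cases $|Tx\setminus s|=|s\setminus Tx|$ is at most the number of exceptional neurons. The event that Lemma 2 does not apply contributes $o(k)$ to the expectation. ∎

### 6.4. Proofs of Proposition 1 and Corollary 1

For $d=\lfloor pk\rfloor$, each pattern has

$$\binom kd\binom{n-k}d\ge\exp\{(p-o(1))kL\}$$

equally likely cues. Only $\exp\{o(kL)\}$ states lie within distance $o(k)$ of a given output. Summing over the $\binom nk$ possible cues bounds the success probability by

$$m^{-1}\binom nk\exp\{-(p-o(1))kL\},$$

which tends to zero. This proves Proposition 1.

For the corollary, Hoeffding's inequality shows that all pair frequencies in the sample are within $n^{-3}$ of those in the code, except with probability $2n^2\exp(-2n)$. One unit of weight corresponds to the frequency $1/(Gq^2)\ge n^{-2}$. After a common rescaling of the weights, every stimulus in every state therefore changes by at most one unit. The constant neurons retain their lead, and every score changes by $o(1)$. The preceding proofs apply unchanged. ∎

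### 6.5. Proof of Theorem 3

Let $N$ be the largest prime not exceeding $k$, and take $V=\mathbb F_N$. By the prime number theorem, $N\sim k$, so $K=1$ and $\Delta\sim k$. The hypothesis on $k$ gives (3.1). Use the module without a spare, with $r=1-2p-4\eta$ and $\eta$ small.

For any $x$ within distance $pk$ of $s$, the home bank has at least $N-pk$ active neurons, and every other bank has at most $pk$. Lemma 2 applies because $p<1/2$. True neurons have scores at least $1-p-o(1)$. All other nonconstant neurons have scores at most

$$r+2\eta+p+o(1)=1-p-2\eta+o(1).$$

Thus $Tx=s$, and (3.4) gives (5.1).

For the converse, put $d=\lfloor pk\rfloor$. Two patterns sharing $k-2d$ neurons have a common cue within distance $d$. Each set of $k-2d$ neurons therefore lies in at most one pattern, and

$$m\le\binom n{k-2d}=\binom nk^{1-2p+o(1)}.\qquad ∎$$

### 6.6. Proof of Proposition 2

We show that a small sample identifies a pattern, in the spirit of Katz and Trevisan (2000). Put $d=pk$.

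For each pair of neurons $i,i'$, order all neurons $j$ by increasing $w_{ij}-w_{i'j}$, using the reverse order for the pair $i',i$. Say that a sequence $J$ of $l$ neurons *represents* $s$ for this pair if, for every initial segment of the order, the fractions of $J$ and of $s$ in the segment differ by at most $p/2$. Reversing the order does not change this property.

Suppose that $i\in s\setminus s'$ and $i'\in s'\setminus s$, and that $J$ represents both patterns for this pair. The counts of $s$ and $s'$ in any initial segment then differ by at most $d$. So the $\lambda$th element of $s$ comes no later than the $(\lambda+d)$th element of $s'$.

Keep the first $k-d$ elements of $s$ and the last $k-d$ elements of $s'$. Complete both sets by the same $d$ neurons outside their union, which is possible since $n\ge2k$. We obtain cues $x$ and $x'$, within distance $d$ of $s$ and $s'$ respectively, such that

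$$I_i(x)-I_{i'}(x)\le I_i(x')-I_{i'}(x').$$

Correct recall makes the left side positive and the right side negative. Hence $J$ cannot represent both patterns for this pair.

Call $J$ *good* for $s$ if it represents $s$ for all but at most $2d^2$ of the pairs with $i\in s$ and $i'\notin s$. Distinct patterns have distance greater than $2d$. They therefore give more than $4d^2$ pairs of the kind just considered, and $J$ is good for at most one pattern.

Now draw the entries of $J$ independently and uniformly from $s$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), an empirical distribution function of $l$ independent samples deviates somewhere from the true one by more than $y$ with probability at most $2\exp(-2ly^2)$. The expected number of pairs for which $J$ fails to represent $s$ is thus at most

$$2kn\exp(-lp^2/2)\le d^2.$$

At least $k^l/2$ sequences are consequently good for each pattern. Hence $mk^l/2\le n^l$. ∎

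## APPENDIX A. A SMALL CODE ENFORCED BY PAIRS

We first fix constants depending only on $r$ and $\eta$. Choose an integer $b\ge1/\eta$, and then an integer $B\ge b$, so large that

$$\varepsilon=\exp\{-2\eta^2(b-1)\}+\frac1{\eta^2(B-1)}$$

satisfies $b\varepsilon\le\eta/8$. Put $\tau=\lceil r(b-1)\rceil$. Then $1\le\tau<b$ and $\tau/b\ge r-\eta$.

For an integer $P$, consider the $D=P^\tau$ real polynomials of degree less than $\tau$ with coefficients in $\{0,\dots,P-1\}$. Let $\Omega$ be the set of their $D!$ orderings. For $\omega=(F_1,\dots,F_D)\in\Omega$, define the *symbols*

$$y_i(\omega)=(F_1(i),\dots,F_D(i))\in\mathbb R^D,\qquad i=1,\dots,b.$$

These symbols together determine $\omega$. Let $Y_i$ be the range of $y_i$, and $Y_{ij}$ the range of $(y_i,y_j)$.

Permuting the $D$ coordinates acts transitively on $\Omega$. For uniform $\omega$, it follows that $y_i$ is uniform on $Y_i$ and that $(y_i,y_j)$ is uniform on $Y_{ij}$. It also follows that the norm is constant on $Y_i$ and that the inner product is constant on $Y_{ij}$.

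The next lemma is a discrete form of the observation of Gowers and Janzer (2020).

**Lemma 3.** Let $\omega\in\Omega$ and $z\in Y_i$. If $(z,y_j(\omega))\in Y_{ij}$ for $\tau$ positions $j\ne i$, then $z=y_i(\omega)$.

*Proof.* For these positions, $z\cdot y_j=y_i\cdot y_j$. By Lagrange interpolation, $y_i$ is a real linear combination of these $y_j$. Hence $z\cdot y_i=y_i\cdot y_i=z\cdot z$, and $\|z-y_i\|^2=0$. ∎

Every symbol can be written injectively with $S=\lceil D\log_2(\tau b^\tau P)\rceil$ bits, whereas $\log_2|\Omega|\ge D(\tau\log_2P-2)$. Fix $P$ so large that

$$\log_2|\Omega|\ge(1-\eta)\tau S,\qquad S\ge16b/\eta. \tag{A.1}$$

## APPENDIX B. PLACEMENT OF THE SMALL CODES

A *cell* is an ordered $b$-tuple of pairwise adjacent vertices of $V$. We need a small family of cells that samples every neighborhood well. This is a sampling property of the kind studied for high-dimensional expanders (Dinur & Kaufman, 2017). We obtain it from random generators, following Alon and Roichman (1994). Families are counted with multiplicity.

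**Lemma 4.** Let $h>B$, and let $c\ge B^2\log N$ be an integer. Put

$$t=bc\Delta\,B!/(B-b)!.$$

There is a family of $Nt/b$ cells with the following properties.

(1) Each vertex occupies each position in exactly $t/b$ cells. Each ordered adjacent pair occupies each ordered pair of distinct positions in exactly $t/(b\Delta)$ cells.

(2) If $\Gamma$ is a set of at least $(r+2\eta)\Delta$ neighbors of $v$, then all but at most $\varepsilon t$ of the $t$ cells containing $v$ contain at least $\tau$ vertices of $\Gamma$.

*Proof.* Let $V^\times$ be the group of units of the ring $V$. It is the neighborhood of $0$. A *shape* is a $B$-tuple $\alpha$ of pairwise adjacent vertices. Given $c$ shapes, form all the cliques

$$(v+y\alpha_1,\dots,v+y\alpha_B),\qquad v\in V,\quad y\in V^\times.$$

The cells are all ordered selections of $b$ distinct entries from each clique. For $i\ne j$, the map $(v,y)\mapsto(v+y\alpha_i,v+y\alpha_j)$ is a bijection onto the ordered adjacent pairs. This proves (1).

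For a nontrivial character $\chi$ of $V^\times$, put

$$\psi_\chi(\alpha)=\frac1B\sum_i\left|\frac1{B-1}\sum_{j\ne i}\chi(\alpha_j-\alpha_i)\right|^2\in[0,1].$$

Let $\alpha$ be a uniform shape, and let $i,j,j'$ be distinct. The coordinates of $(\alpha_j-\alpha_i)/(\alpha_{j'}-\alpha_i)$ are independent, and each is uniform on its field with $0$ and $1$ removed. The mean of $\chi$ at this ratio thus has modulus at most $1/(h-2)\le1/(B-1)$. Expanding the square gives $E\psi_\chi\le2/(B-1)$.

For $c$ independent shapes, the average of $\psi_\chi$ exceeds $3/(B-1)$ with probability at most $\exp\{-2c/(B-1)^2\}\le N^{-2}$. There are fewer than $N$ characters. We can therefore fix shapes for which all these averages are at most $3/(B-1)$.

By translation invariance, it suffices to prove (2) for $v=0$. A uniform clique containing $0$ is obtained by choosing one of the shapes, a position $i$ and a unit $y$ uniformly. Its other vertices are $y(\alpha_j-\alpha_i)$, $j\ne i$. Let $\Phi$ be the fraction of them in $\Gamma$, and put $\gamma=|\Gamma|/\Delta$.

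Expand $1_\Gamma-\gamma$ in the nontrivial characters. The squared moduli of the coefficients sum to at most $1/4$. Orthogonality in $y$ then gives

$$E(\Phi-\gamma)^2\le\frac3{4(B-1)}.$$

Thus $\Phi<r+\eta$ has probability at most $1/(\eta^2(B-1))$.

Given the clique, the other vertices of a uniform cell containing $0$ are a sample of size $b-1$ without replacement. If $\Phi\ge r+\eta$, the sample contains fewer than $r(b-1)$ vertices of $\Gamma$ with probability at most $\exp\{-2\eta^2(b-1)\}$. Adding the two bounds proves (2). ∎

## APPENDIX C. CONSTRUCTION OF THE MODULE

We now prove Lemma 1. Put

$$\beta=\lceil2\varepsilon S\rceil+2,\qquad\sigma=2b(\beta+1).$$

By (A.1), $\sigma\le4b\varepsilon S+8b\le\eta S$.

In Lemma 4, choose $c$ to be the largest integer for which $(1+\eta)St\le\log_2Q$. Condition (3.1) gives $c/\log N\to\infty$. The lemma therefore applies, and

$$(1+\eta)St\sim\log_2Q,\qquad N^32^{-t}\to0. \tag{C.1}$$

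An *assignment* gives each cell an element of $\Omega$ and a *label* in $\mathbb F_2^\sigma$. The *word* $X_v$ at a vertex $v$ lists, for each cell containing $v$, the label of the cell and the symbol at the position of $v$. We regard this word as a binary vector of length $(S+\sigma)t$. Under a uniform assignment, it is uniform over

$$q_0=2^{\sigma t}\prod_{i=1}^b|Y_i|^{t/b}$$

possible words.

We shall impose parity checks on each word. They keep different neurons of a block far apart. The labels supply enough freedom to satisfy the checks without creating further pair correlations.

For the module without a spare, put $\xi=0$. For the module with a spare, select cells containing $0$, one at a time, until they cover between $\eta\Delta$ and $\eta\Delta+b$ neighbors of $0$. Let $\xi$ be the binary vector that flips one label bit in each selected cell of the word at $0$.

**Lemma 5.** Eventually there are binary matrices $H_v$, each with $\beta t$ rows and $(S+\sigma)t$ columns, such that $H_0\xi=0$ and the following hold.

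(1) The kernel of $H_v$ contains no nonzero vector supported on at most $\varepsilon t$ cells, except possibly $\xi$ when $v=0$.

(2) Let $Z\subset V$ have at most two elements. Fix all the elements of $\Omega$ in an assignment, and the labels of the cells meeting $Z$. Then the affine map from the remaining labels to $(H_vX_v)_{v\notin Z}$ is onto.

*Proof.* Choose all rows independently and uniformly, with those of $H_0$ restricted to $\xi^\perp$.

At each vertex, the number of vectors to be excluded in (1) is at most

$$2^t\,2^{(S+\sigma)\varepsilon t}\le2^{(\beta-1)t}.$$

Each lies in the kernel with probability $2^{-\beta t}$. Hence (1) fails with probability at most $N2^{-t}$.

If (2) fails for $Z$, there are a nonempty set $U\subset V\setminus Z$ and nonzero vectors $\theta_v\in\mathbb F_2^{\beta t}$ $(v\in U)$ such that every free label bit has coefficient zero in

$$\sum_{v\in U}\theta_v^{\mathsf T}H_vX_v.$$

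Fix $Z$, $U$ and these vectors. Two vertices share at most $(b-1)t/\Delta$ cells. Since $\Delta\to\infty$, each vertex of $U$ lies in at least $t/2$ cells avoiding $Z$. So at least $|U|t/(2b)$ cells meet $U$ and avoid $Z$. These cells carry at least $(\beta+1)|U|t$ free label bits.

If all rows were unrestricted, the coefficients of these bits would be independent and uniform. The restriction on $H_0$ makes $\theta_0^{\mathsf T}H_0$ uniform on $\xi^\perp$ when $0\in U$, which at most doubles any probability. Summing over $Z$, $U$ and the $\theta_v$, the failure probability of (2) is at most

$$N^2\sum_{j\ge1}N^j\,2^{\beta tj}\cdot2\cdot2^{-(\beta+1)tj}.$$

Both failure probabilities tend to zero by (C.1). ∎

Let $A_v$ contain one neuron for each possible word $z$ at $v$ with $H_vz=0$. Call an assignment *admissible* if $H_vX_v=0$ for every $v$. Let $\mathcal M$ be the set of word families $(X_v)$ of admissible assignments. An assignment is determined by its words.

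Two neurons of adjacent blocks are *compatible* if, in each cell containing both vertices, their labels agree and their symbols form a pair in the appropriate $Y_{ij}$.

*Property (i).* By Lemma 5(2) with $Z$ empty, every choice of elements of $\Omega$ extends to an admissible assignment. By (A.1) and (C.1),

$$\log_2|\mathcal M|\ge\frac{Nt}b(1-\eta)\tau S\ge(1-o(1))\frac{1-\eta}{1+\eta}(r-\eta)N\log_2Q.$$

This is eventually at least $(r-4\eta)N\log_2Q$.

*Property (ii).* Take a uniform assignment, and let $|Z|\le2$. By Lemma 5(2), whatever the words at $Z$ may be, the checks outside $Z$ hold with conditional probability $2^{-\beta t(N-|Z|)}$. In particular, admissibility has probability $2^{-\beta tN}$. Conditioning on admissibility therefore multiplies the probability of each choice of neurons at $Z$ by exactly $2^{\beta t|Z|}$.

For $|Z|=1$, this shows that $X_v$ is uniform on $A_v$ and that $q=|A_v|=q_02^{-\beta t}$. Thus $2^t\le q\le Q$.

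Now take $Z=\{u,v\}$. Before conditioning, the words at nonadjacent vertices are independent, since no cell contains both vertices. For adjacent vertices, an incompatible pair has probability zero. By Appendix A, a compatible pair has probability $\Lambda/q_0^2$, where

$$\Lambda=\prod_{i\ne j}\left(\frac{2^\sigma|Y_i||Y_j|}{|Y_{ij}|}\right)^{t/(b\Delta)}.$$

Here Lemma 4(1) makes the exponents the same for all adjacent pairs. Multiplication by $2^{2\beta t}$ gives the formula in (ii).

Each fraction in the product lies between $2$ and $2^{S+\sigma}$. The exponents sum to $(b-1)t/\Delta$, which tends to infinity and is $o(t)$. Hence $\Lambda\to\infty$, and eventually $\Lambda\le q/2$.

*Property (iii).* The words of one assignment are compatible, so $|\Gamma(X_v)|=\Delta$. Suppose that $z\in A_v$ has $|\Gamma(z)|\ge(r+2\eta)\Delta$. By Lemma 4(2), all but at most $\varepsilon t$ cells at $v$ contain $\tau$ vertices of $\Gamma(z)$. In each such cell, $z$ has the same label as $X_v$, and by Lemma 3 it has the same symbol.

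The binary sum $z+X_v$ is therefore a kernel vector supported on at most $\varepsilon t$ cells. By Lemma 5(1), either $z=X_v$, or $v=0$ and $z=X_0+\xi$.

Finally, when $\xi\ne0$, the vector $X^*=X_0+\xi$ is a possible word and satisfies the checks at $0$. It is incompatible with $X_u$ exactly when $u$ is covered by a selected cell. Thus

$$(1-\eta)\Delta-b\le|\Gamma(X^*)|\le(1-\eta)\Delta.$$

This proves (3.2) and (3.3), and completes the proof of Lemma 1. ∎
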